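# DIMENSION-FREE EFFICIENCY BOUNDS FOR RARE-EVENT GRADIENT ESTIMATION WITH LOG-CONCAVE INPUTS AND LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling (IS) schemes are often designed for a rare-event probability and then reused to estimate gradients on the same event. We bound the cost of this reuse. Suppose that the input density is log-concave, the event is a finite union of convex pieces, and the likelihood ratio is log-concave on each piece. Suppose also that the probability of each piece is estimated with relative second moment at most $M$. Then, for every integrand that is a polynomial of degree at most $k$ on each piece, the second moment is within a factor $O(M^{2k+1})$ of the smallest that IS can attain. For Gaussian inputs and mixtures of mean shifts, the factor is $O(M(1+\log M)^{2k})$. The constants depend only on $k$, and neither exponent can be lowered. For polyhedral events in fixed dimension, we also find the exact growth rate for the dominating-point Gaussian mixture. For the same events, we construct a polynomially efficient sampler for log-concave inputs whose potential grows at most polynomially.

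## 1 INTRODUCTION

Risk-averse optimization and sensitivity analysis require gradients of expectations taken over rare events. Infinitesimal perturbation analysis (IPA) and the likelihood ratio (LR) method turn such a gradient into another expectation over the event (Fu 2006). Crude Monte Carlo seldom reaches the event, so one uses importance sampling (IS). Since most IS schemes are built for probabilities, it matters whether their efficiency carries over to gradients.

Bai et al. (2022a) prove that it does for one sampler. They take a Gaussian input, a union of polyhedra, a piecewise polynomial integrand, and the Gaussian mixture centered at the dominating points. Their main theorem states that the second moment, divided by the squared rare-event probability, does not grow exponentially in the threshold. They leave two problems open. One is to treat other light-tailed inputs and more general performance functions. The other is to identify the polynomial that governs the growth.

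In this paper, we strengthen that theorem in three ways.

1. **A non-asymptotic transfer theorem.** Theorem 1 covers all log-concave inputs, all finite unions of convex pieces, and all samplers whose likelihood ratio is log-concave on each piece. It bounds the second moment for any measurable integrand. For piecewise polynomials, it compares the sampler with the optimal IS density for that integrand, at a cost determined by the degree and by the efficiency for the probabilities of the pieces. The constants do not depend on the dimension, the rarity or the number of pieces, and the exponents are sharp.
2. **The exact growth rate.** In the original Gaussian and polyhedral setting, Theorem 5 gives the degree and the leading coefficient of the growth.
3. **A sampler for light-tailed inputs.** For polyhedral events in fixed dimension, Theorem 6 gives an explicit mixture with polynomial efficiency. It applies to log-concave inputs with polynomially bounded potential and to integrands of polynomial growth.

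We briefly discuss related work. Nakayama (1995) shows that balanced failure biasing estimates derivatives as accurately as the performance measure in highly reliable Markovian systems. Deo and Murthy (2023) review IS for minimizing tail risks. For Gaussian probabilities, samplers that improve on the mean shift are given by Nagaraj et al. (2016), Botev (2017), Li et al. (2026) and Wang et al. (2026). Li et al. also obtain sharp variance asymptotics for smooth boundaries. Beh and Morio (2026) optimize one density for several prescribed expectations. General IS error bounds separate the integrand from the weights by Hölder's inequality, and so require weight moments above the second (Agapiou et al. 2017). We derive the extra integrability from the second moment itself, and we are not aware of an earlier transfer theorem of this kind.

Our proofs borrow several ideas. The moment comparison for polynomials is from Carbery and Wright (2001). Combining the Boué–Dupuis formula with convexity follows Chen (2023). When the input and the sampler are single Gaussians with a common covariance, the weight inequality (7) below follows from Chen's theorem; see also the Rényi divergence comparisons of Fernández-Unzueta et al. (2025). The rescaling in Theorem 5 is the Laplace method familiar from Gaussian tail asymptotics (Hashorva and Hüsler 2003).

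Section 2 proves the transfer theorem. Section 3 treats polyhedral events. Section 4 gives examples on sharpness and on the role of the assumptions, and Section 5 concludes.

## 2 FROM PROBABILITIES TO GRADIENTS

Let $X$ have density $p$ on $\mathbb R^d$, and let $\mathcal E$ be a rare-event set such as $\{g\ge\gamma\}$. We estimate

$$\mathbb E[f(X)1\{X\in\mathcal E\}] \tag{1}$$

by $Z_f=f(\tilde X)L(\tilde X)1\{\tilde X\in\mathcal E\}$, where $\tilde X$ has density $q$ and $L=p/q$.

**Assumption 1** The density $p$ is log-concave. The set $\mathcal E$ is a union of convex sets $K_1,\dots,K_n$ that have positive probability and are disjoint up to null sets. On each $K_i$, the densities $p$ and $q$ are positive and $\log L$ is concave.

A further assumption gives a much smaller bound.

**Assumption 2** We have $p=e^{-U}$ with $U\in C^2(\mathbb R^d)$ and $H\preceq\nabla^2U\preceq\kappa H$, for a positive definite matrix $H$ and some $\kappa\ge1$. The function $\log L$ is finite and concave on all of $\mathbb R^d$.

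Gaussian inputs have $\kappa=1$. For any mixture of exponential tilts of $p$, the ratio $q/p$ is a mixture of log-affine functions, so $\log L$ is concave on the support of $p$. In particular, the setting of Bai et al. (2022a) satisfies both assumptions.

Assumption 1 also covers the sequential samplers of Genz (1992) and Botev (2017) for a standard normal vector on a polyhedron. These draw $x_j$ from $N(\mu_j,1)$ truncated to an interval $I_j$ whose endpoints are affine in $x_1,\dots,x_{j-1}$. Thus $L=\prod_j e^{\mu_j^2/2-\mu_jx_j}P(N(\mu_j,1)\in I_j)$. This is log-concave by the theorem of Prékopa (1973), which states that marginals of log-concave functions are log-concave.

When differentiation and expectation can be interchanged, both gradient methods lead to (1).

**Example 1 (IPA)** The derivative of $\mathbb E[h(X,\theta)1\{X\in\mathcal E\}]$ is (1) with $f=\partial_\theta h$.

**Example 2 (LR)** The derivative of $\mathbb E_\theta[h(X)1\{X\in\mathcal E\}]$ is (1) with $f=h\,\partial_\theta\log p_\theta$. For Gaussian mean and covariance parameters, the score is a polynomial of degree at most two.

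Write $\alpha=P(X\in\mathcal E)$. Bai et al. (2022a) measure efficiency by

$$\mathbb E[Z_f^2]/\alpha^2. \tag{2}$$

Our main criterion is

$$R(f)=\frac{\mathbb E[Z_f^2]}{\big(\mathbb E[|f(X)|1\{X\in\mathcal E\}]\big)^2}. \tag{3}$$

The denominator is the smallest second moment over all IS densities, attained by $q\propto|f|p1_{\mathcal E}$ (Kahn and Marshall 1953). If $f$ has one sign, then $R(f)-1$ is the squared relative error of the gradient estimator. Whenever we write $R(f)$, we assume that $f$ is not almost everywhere zero on $\mathcal E$.

Let $\alpha_i=P(X\in K_i)$, and let $P_i$ and $\mathbb E_i$ denote probability and expectation given $X\in K_i$. The relative second moment for estimating $\alpha_i$ is

$$M_i=R(1_{K_i})=\mathbb E_i[L(X)/\alpha_i]\ge1 .$$

Throughout, $C$ denotes absolute constants.

**Theorem 1** Suppose that Assumption 1 holds and that every $M_i$ is finite. Let $r_i=2+16M_i$. If Assumption 2 also holds, we may instead take $r_i=4+12\kappa\log M_i$. Then, for every measurable $f$,

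$$\mathbb E[Z_f^2]\le e\sum_{i=1}^nM_i\,\alpha_i^2\,\big(\mathbb E_i|f(X)|^{r_i}\big)^{2/r_i}. \tag{4}$$

If $f$ is a polynomial of degree at most $k$ on each $K_i$, then, with $M_*=\max_iM_i$,

$$R(f)\le\begin{cases}eM_*\,(CM_*)^{2k}&\text{under Assumption 1},\\ eM_*\,\big(C\kappa(1+\log M_*)\big)^{2k}&\text{under Assumptions 1 and 2}.\end{cases} \tag{5}$$

*Proof.* **Step 1: reduction to a moment of the weight.** Fix $i$, and write $M=M_i$ and $w=L(X)/\alpha_i$. The piece $K_i$ contributes $\alpha_i^2\mathbb E_i[f^2w]$ to $\mathbb E[Z_f^2]$. Suppose that, for some $\varepsilon>0$,

$$\mathbb E_i[w^{1+\varepsilon}]\le eM. \tag{6}$$

Since $eM\ge1$, Hölder's inequality gives $\mathbb E_i[f^2w]\le eM(\mathbb E_i|f|^r)^{2/r}$ with $r=2+2/\varepsilon$. So (4) follows if we prove (6) for $\varepsilon=1/(8M)$ and, under Assumption 2, for $\varepsilon=1/(1+6\kappa\log M)$.

**Step 2: the first value of $\varepsilon$.** Let $G(s)=e^sP_i(\log w>s)$ for $s\in\mathbb R$. The set $\{(x,s):x\in K_i,\ \log(L(x)/\alpha_i)>s\}$ is convex, so $G$ is log-concave by Prékopa's theorem. By Fubini's theorem,

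$$\int G(s)\,ds=M,\qquad \mathbb E_i[w^{1+\varepsilon}]=(1+\varepsilon)\int e^{\varepsilon s}G(s)\,ds .$$

We have $\mathbb E_i[1/w]=\int_{K_i}q\le1$, and hence $P_i(w\le1/2)\le1/2$. Therefore $G(s_0)\ge1/4$ at $s_0=-\log2$.

Put $M'=\int_{s_0}^\infty G\in(0,M]$. On $[s_0,\infty)$, the function $G_0(s)=G(s_0)e^{-G(s_0)(s-s_0)/M'}$ has the same integral as $G$. The function $\log(G/G_0)$ is concave and vanishes at $s_0$. So either $G=G_0$ almost everywhere on $[s_0,\infty)$, or $G-G_0$ is nonnegative up to some point $s_1$ and negative after it. In the latter case, $\int_{s_0}^\infty(e^{\varepsilon s}-e^{\varepsilon s_1})(G-G_0)\le0$. In both cases, for $\varepsilon=1/(8M)$,

$$\int_{s_0}^\infty e^{\varepsilon s}G\le\int_{s_0}^\infty e^{\varepsilon s}G_0=\frac{e^{\varepsilon s_0}M'}{1-\varepsilon M'/G(s_0)}\le2M' .$$

The integral of $e^{\varepsilon s}G$ over $(-\infty,s_0]$ is at most $M-M'$. Thus $\mathbb E_i[w^{1+\varepsilon}]\le\frac94M$, which proves (6).

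**Step 3: the second value of $\varepsilon$.** Under Assumption 2, we claim that

$$\mathbb E_i[w^2]\le M^{6\kappa}. \tag{7}$$

For $\varepsilon=1/(1+6\kappa\log M)$, Hölder's inequality then gives $\mathbb E_i[w^{1+\varepsilon}]\le M^{1-\varepsilon}M^{6\kappa\varepsilon}\le eM$, as required.

To prove (7), change coordinates linearly so that $H=I$. Then $p=\phi e^{-U_0}$, where $\phi$ is the standard normal density and $0\preceq\nabla^2U_0\preceq(\kappa-1)I$. Let $B$ be a $d$-dimensional Brownian motion. Consider the Hilbert space of processes $u$ that are progressively measurable for its augmented filtration and satisfy $\|u\|^2=\mathbb E\int_0^1|u_t|^2dt<\infty$. Write

$$X^u=B_1+\int_0^1u_t\,dt,\qquad \bar h(u)=\mathbb E[h(X^u)].$$

We use the formula of Boué and Dupuis (1998), in the form given by Hariya and Watanabe (2022, Proposition 3.1). It states that $\log\mathbb Ee^{h(B_1)}=\sup_u\{\bar h(u)-\|u\|^2/2\}$ whenever $h(B_1)$ and $e^{h(B_1)}$ are integrable. Set $J(u)=\|u\|^2/2+\bar U_0(u)$. Applying the formula to $h-U_0$ gives, for every Lipschitz $h$,

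$$\log\mathbb Ee^{h(X)}=\sup_u\{\bar h(u)-J(u)\}. \tag{8}$$

Since $\mathbb E|X^{u+\delta}-X^u|^2\le\|\delta\|^2$, the functional $J$ is differentiable and

$$\tfrac12\|\delta\|^2\le J(u+\delta)-J(u)-J'(u)\delta\le\tfrac\kappa2\|\delta\|^2. \tag{9}$$

We first prove a regularized form of (7). Let $W$ and $V$ be convex Lipschitz functions with $\mathbb Ee^{V(X)}\le1$. Let $\mathbb E_W$ denote expectation under the density proportional to $pe^{-W}$. Define

$$\ell=-W-V-\log\mathbb Ee^{-W(X)},\qquad D=\mathbb E_W[\ell].$$

The functional $J_W=J+\bar W$ is continuous and strongly convex, so it has a minimizer $u^*$. By (8), $J_W(u^*)=-\log\mathbb Ee^{-W(X)}$. The first-order condition at $u^*$ and (9) give, for all $\delta$,

$$J'(u^*)\delta+\bar W(u^*+\delta)-\bar W(u^*)\ge0,\qquad J_W(u^*+\delta)-J_W(u^*)\ge\tfrac12\|\delta\|^2. \tag{10}$$

For Lipschitz $h$ and real $t$, (8) gives $\log\mathbb Ee^{-W(X)+th(X)}\ge t\bar h(u^*)-J_W(u^*)$, with equality at $t=0$. Comparing derivatives at $t=0$ shows that $\mathbb E_W[h]=\bar h(u^*)$. Taking $h=\ell$ yields $D=J(u^*)-\bar V(u^*)$.

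The normalization $\mathbb Ee^{V(X)}\le1$ and (8) imply $\bar V\le J$. We use this bound at the point $u^*-\lambda\delta$, where $\lambda=1/(2\kappa)$. By the convexity of $\bar V$ and (9),

$$\begin{aligned}(1+\lambda)\bar V(u^*)&\le\lambda\bar V(u^*+\delta)+\bar V(u^*-\lambda\delta)\\&\le\lambda\bar V(u^*+\delta)+J(u^*)-\lambda J'(u^*)\delta+\tfrac12\kappa\lambda^2\|\delta\|^2 .\end{aligned}$$

Substituting $\bar V(u^*)=J(u^*)-D$ and dividing by $\lambda$, we obtain

$$J(u^*)-\bar V(u^*+\delta)\le(1+2\kappa)D-J'(u^*)\delta+\tfrac14\|\delta\|^2 .$$

Add $\bar W(u^*)-\bar W(u^*+\delta)$ to both sides. The left side becomes $\bar\ell(u^*+\delta)$, so the first inequality in (10) gives

$$\bar\ell(u^*+\delta)\le(1+2\kappa)D+\tfrac14\|\delta\|^2 .$$

Now (8) and the second inequality in (10) show that

$$\log\mathbb E_W[e^{2\ell}]=\sup_\delta\{2\bar\ell(u^*+\delta)-J_W(u^*+\delta)+J_W(u^*)\}\le2(1+2\kappa)D .$$

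It remains to remove the regularization. Take $W=j\operatorname{dist}(\cdot,K_i)$ and let $j\to\infty$. The boundary of $K_i$ is a null set and $p$ has Gaussian tails, so dominated convergence gives

$$\log\mathbb E_i\big[(e^{-V}/\alpha_i)^2\big]\le2(1+2\kappa)\,\mathbb E_i\big[\log(e^{-V}/\alpha_i)\big].$$

Next, choose convex Lipschitz functions $V_j\uparrow-\log L$, for example maxima of finitely many supporting affine functions. They satisfy $\mathbb Ee^{V_j(X)}\le\int q=1$. With $V=V_j$, the left side above is at least $\log\mathbb E_i[w^2]$. The right side converges to $2(1+2\kappa)\mathbb E_i[\log w]$ by monotone convergence. By Jensen's inequality, this limit is at most $6\kappa\log M$. This proves (7), and hence (4).

**Step 4: polynomials.** Carbery and Wright (2001, Theorem 7) imply that $\|f\|_r\le(Cr)^k\|f\|_1$ for every log-concave probability measure, every polynomial $f$ of degree at most $k$, and every $r\ge1$. The measure $P_i$ is log-concave, so (4) gives

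$$\mathbb E[Z_f^2]\le e\max_i\{M_i(Cr_i)^{2k}\}\sum_i(\alpha_i\mathbb E_i|f|)^2 .$$

The sum is at most the denominator of (3), which proves (5). □

The piecewise polynomials include the indicators $1_{K_i}$, so the largest value of $R(f)$ over this class is at least $M_*$. Thus, under Assumption 1 and for fixed $k$, the ratio $R(f)$ is uniformly bounded, polynomial or subexponential in $\gamma$ if and only if $M_*$ is. This remains true when $d$ and $n$ grow with $\gamma$. Summing over coordinates shows that (5) also holds for vector-valued $f$, with Euclidean norms in (3).

The next two corollaries measure the error relative to the gradient itself. The first is immediate from (5).

**Corollary 2 (IPA)** In Example 1, suppose that Assumption 1 holds. Suppose also that $\partial_\theta h$ has one sign on $\mathcal E$ and is a polynomial of degree at most a fixed $k$ on each piece. If the estimators of $\alpha_1,\dots,\alpha_n$ have uniformly bounded relative error, then so does the IPA estimator.

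**Corollary 3 (LR)** Let $X\sim N(\theta,I)$, and suppose that Assumption 1 holds with $n=1$ and $M_1<\infty$. Let $\rho=\operatorname{dist}(\theta,\mathcal E)>0$, and let $r_1$ be as in Theorem 1. For every unit vector $v$, the LR estimator of $v\cdot\nabla_\theta\alpha$, whose integrand is $f(x)=v\cdot(x-\theta)$, satisfies

$$\mathbb E[Z_f^2]\le CM_1(1+r_1/\rho^2)\,|\nabla_\theta\alpha|^2 .$$

*Proof.* Let $\bar x=\mathbb E_1[X]$. Then $\nabla_\theta\alpha=\alpha(\bar x-\theta)$, and $|\bar x-\theta|\ge\rho$ by convexity. A density equal to $\phi$ times a log-concave function has covariance at most $I$ (Brascamp and Lieb 1976). Applying this to the exponential tilts of $P_1$ gives $\log\mathbb E_1e^{tv\cdot(X-\bar x)}\le t^2/2$. Hence $(\mathbb E_1|f|^r)^{1/r}\le|\bar x-\theta|+C\sqrt r$, and (4) finishes the proof. □

Under Assumption 2, criterion (2) needs only efficiency for the whole event, and $f$ need not be piecewise polynomial.

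**Corollary 4** Suppose that Assumptions 1 and 2 hold, and that $f$ is measurable with $|f(x)|\le c(1+|x|)^k$. Let $M_{\mathcal E}=R(1)$. Then

$$\mathbb E[Z_f^2]/\alpha^2\le c'M_{\mathcal E}\big(1+\log M_{\mathcal E}+\max_i\log(1/\alpha_i)\big)^{2k},$$

where $c'$ depends only on $p$, $\kappa$, $c$ and $k$.

*Proof.* Every log-concave density satisfies $P(|X|>t)\le2e^{-t/c_p}$ for some $c_p>0$. Under $P_i$, therefore, $|X|/c_p$ is stochastically dominated by $\log(2/\alpha_i)$ plus a standard exponential variable. For $r\ge1$, it follows that

$$(\mathbb E_i|f|^r)^{1/r}\le c''\big(r+\log(1/\alpha_i)\big)^k, \tag{11}$$

with $c''$ depending only on $p$, $c$ and $k$. Since $\sum_iM_i\alpha_i^2=M_{\mathcal E}\alpha^2$, we have $M_i\le M_{\mathcal E}/\alpha_i^2$. Substitute these bounds in (4). □

## 3 GROWTH RATES FOR POLYHEDRAL EVENTS

We now fix $d$ and $n$, and let $\gamma\to\infty$.

**Assumption 3** The pieces are $K_i=\{x:A^{(i)}x\ge b^{(i)}+\gamma c^{(i)}\}$, with $A^{(i)},b^{(i)},c^{(i)}$ fixed. For all large $\gamma$, their interiors are nonempty and disjoint.

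Up to null sets, $\{g\ge\gamma\}$ has this form whenever $g$ is piecewise linear with finitely many polyhedral pieces and is unbounded above on their interiors.

We first describe one piece, omitting its index. A point $x\in K$ is the least-norm point $x^*$ exactly when it is a nonnegative combination of some rows of $A$ whose constraints are active at $x$. For a fixed set of rows, these conditions are linear in $x$, $\gamma$ and the multipliers. They are therefore solvable on an interval of values of $\gamma$. There are finitely many sets of rows, so one of these intervals contains a half-line. On it, $x^*$ is the least-norm solution of the chosen equalities, and so

$$x^*=\gamma v+z$$

for fixed vectors $v$ and $z$.

The slack vector $Ax^*-b-\gamma c=s^0+\gamma s^1$ is nonnegative for large $\gamma$, so $s^1\ge0$. Let $a_j$ be the rows of $A$, and let $\mathcal J=\{j:s_j^1=0\}$. As $\gamma$ grows, $K-x^*$ increases to the full-dimensional polyhedron

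$$Q=\{y:a_j\cdot y\ge-s_j^0,\ j\in\mathcal J\}.$$

Since $x^*\cdot y\ge0$ on $K-x^*$, we have $v\cdot y\ge0$ on $Q$. Thus $F=Q\cap v^\perp$ is a face of $Q$ containing $0$. Let $T$ be the span of $F$, and let $m=d-\dim T$. Let $\mathcal J_0\subset\mathcal J$ index the constraints that are tight on all of $F$, and set

$$\mathcal C=\{y''\in T^\perp:a_j\cdot y''\ge0,\ j\in\mathcal J_0\}.$$

### 3.1 Gaussian Inputs

After an affine change of variables, we may take $X\sim N(0,I)$. The sampler of Bai et al. (2022a, 2022b) is $q(x)=\frac1n\sum_j\phi(x-x_j^*)$.

Suppose that $f=f_i$ on $K_i$, where $f_i$ is a polynomial in $(x,\gamma)$ of total degree at most $k$. For $y'\in T_i$ and $y''\in T_i^\perp$, expand

$$f_i(\gamma v_i+z_i+y'+y''/\gamma,\ \gamma)$$

in integer powers of $\gamma$. If $f_i\not\equiv0$, let $\gamma^{k_i}h_i(y',y'')$ be the leading term. Then $k_i\le k$, and $h_i$ is a nonzero polynomial. Define

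$$\eta_i=\int_{F_i\times\mathcal C_i}\phi(z_i+y')e^{-v_i\cdot y''}\,dy'dy'',\qquad \zeta_i=\int_{F_i\times\mathcal C_i}\frac{n\,h_i^2\,\phi(z_i+y')^2e^{-2v_i\cdot y''}}{\sum_{j:v_j=v_i}\phi(z_i-z_j+y')}\,dy'dy''.$$

Integration over a zero-dimensional space means evaluation at $0$. Let $\mathcal I$ be the set of indices that minimize $(|v_i|^2,\,v_i\cdot z_i)$ in lexicographic order. These are the pieces that are not exponentially negligible.

**Theorem 5** Suppose that Assumption 3 holds, with $X$, $q$ and $f$ as above, and that $f_i\not\equiv0$ for some $i\in\mathcal I$. Let

$$m_0=\min_{i\in\mathcal I}m_i,\qquad \nu=\max_{i\in\mathcal I,\ f_i\not\equiv0}(2k_i-m_i).$$

Let $\mathcal I_0$ and $\mathcal I_1$ be the sets of indices attaining this minimum and this maximum. Then, as $\gamma\to\infty$,

$$\frac{\mathbb E[Z_f^2]}{\alpha^2}\sim\frac{\sum_{i\in\mathcal I_1}\zeta_i}{\big(\sum_{i\in\mathcal I_0}\eta_i\big)^2}\;\gamma^{\,2m_0+\nu}. \tag{12}$$

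The coefficient is positive and finite, and the degree is at most $m_0+2k\le d+2k$.

*Proof.* Fix a piece and omit its index. Since $0\in F$, each $j\in\mathcal J_0$ has $s_j^0=0$ and $a_j\perp T$. The cone $\mathcal C$ therefore contains the projection of $Q$ onto $T^\perp$, and so has nonempty interior in $T^\perp$.

Take $y_0$ in the relative interior of $F$. The constraints in $\mathcal J\setminus\mathcal J_0$ are strict at $y_0$. For nonzero $y''\in\mathcal C$ and small $t>0$, we thus have $y_0+ty''\in Q\setminus F$, and hence $v\cdot y''>0$. By compactness, $v\cdot y''\ge c_0|y''|$ on $\mathcal C$ for some $c_0>0$.

Substitute $x=x^*+y'+y''/\gamma$, which has Jacobian $\gamma^{-m}$. The constraints of $K$ transform as follows.

- Those in $\mathcal J_0$ say exactly that $y''\in\mathcal C$.
- Those outside $\mathcal J$ hold at any fixed $(y',y'')$ once $\gamma$ is large.
- For $j\in\mathcal J\setminus\mathcal J_0$, the function $a_j\cdot y'+s_j^0$ is nonzero for almost every $y'\in T$. Its sign decides the constraint once $\gamma$ is large.

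Since $Q\cap T=F$, the transformed domain lies in $T\times\mathcal C$, and its indicator converges almost everywhere to that of $F\times\mathcal C$.

Put $\omega=\exp(-\gamma^2|v|^2/2-\gamma v\cdot z)$. Because $v\perp T$,

$$\phi(x)=\omega\,e^{-v\cdot y''}\phi(z+y'+y''/\gamma).$$

Also, $q(x)\ge\phi(y'+y''/\gamma)/n$, and $q(x)$ converges pointwise to $\frac1n\sum_{j:v_j=v}\phi(z-z_j+y')$. Hence, for large $\gamma$, both $\phi(x)/\omega$ and $\gamma^{-2k_i}f_i^2\phi(x)^2/(\omega^2q(x))$ are bounded on $T\times\mathcal C$ by a fixed polynomial times

$$\exp\big(2|z||y'|-|y'|^2/2-c_0|y''|/2\big).$$

This bound is integrable. Restoring the index, dominated convergence gives

$$\alpha_i\sim\eta_i\,\omega_i\,\gamma^{-m_i},\qquad \mathbb E[Z_f^21\{\tilde X\in K_i\}]\sim\zeta_i\,\omega_i^2\,\gamma^{2k_i-m_i},$$

where the second relation is for $f_i\not\equiv0$. The constants are positive because $F_i\times\mathcal C_i$ has nonempty interior.

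The factor $\omega_i$ is the same for all $i\in\mathcal I$, and is exponentially smaller for the other indices. Summing over $i$ proves (12). The bound on the degree follows from $k_i\le k$ and $m_i\ge m_0$. □

The degree $d+2k$ is attained by the orthant $\{x:\min_jx_j\ge\gamma\}$ with $f=x_1^k$. As another illustration, the first toy example of Bai et al. (2022a) has $g(x)=\max\{2x_1+x_2,\,x_1+2x_2\}$ and IPA integrand $4x_1^2$. Both pieces have $m_i=1$ and $k_i=2$, and the ratio (2) is asymptotic to $\frac{68}{625}\sqrt{2\pi/5}\,\gamma^5$.

### 3.2 Light-Tailed Inputs

Let $p=e^{-U}1_S$, where $S$ is closed and convex and $U:\mathbb R^d\to\mathbb R$ is convex. Suppose that $U(x)\le c(1+|x|)^\beta$ for some $c>0$ and $\beta\ge1$. This includes products of exponential, Laplace and logistic laws.

Suppose that each $K_i\subset S$, and let $x_i$ minimize $U$ on $K_i$. By optimality, there is a subgradient $\theta_i\in\partial U(x_i)$ with $\theta_i\cdot(x-x_i)\ge0$ on $K_i$. The tilt by $\theta_i$ need not be normalizable, so we shrink it. With $U_{\min}=\min_SU$, set

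$$\varepsilon_i=\frac1{1+U(x_i)-U_{\min}},\qquad q_i(x)\propto p(x)e^{(1-\varepsilon_i)\theta_i\cdot x},\qquad q=\frac1n\sum_iq_i .$$

**Theorem 6** Suppose that Assumption 3 holds, with $p$ and $q$ as above. Then $M_*=O(\gamma^{2\beta d})$. Consequently, $R(f)=O(\gamma^{2\beta d(2k+1)})$, uniformly over all $f$ that are polynomials of degree at most $k$ on each piece. The ratio (2) grows at most polynomially for every fixed measurable $f$ of polynomial growth.

*Proof.* Write $\varepsilon=\varepsilon_i$, and let $x_0$ minimize $U$ on $S$. Convexity gives

$$\varepsilon U(x)\ge U(x_0+\varepsilon(x-x_0))-(1-\varepsilon)U_{\min}.$$

A change of variables then shows that $\int_Se^{-\varepsilon U}\le\varepsilon^{-d}e^{(1-\varepsilon)U_{\min}}$. Together with the subgradient inequality at $x_i$, this yields

$$\int p(x)e^{(1-\varepsilon)\theta_i\cdot x}dx\le\varepsilon^{-d}e^{(1-\varepsilon)(\theta_i\cdot x_i-U(x_i)+U_{\min})}.$$

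So $q_i$ is well defined, and Assumption 1 holds. On $K_i$, we have

$$L\le np/q_i\le ne\,\varepsilon^{-d}e^{U_{\min}-U(x_i)}.$$

The set $K_i-x_i^*$ increases with $\gamma$, and $|x_i^*|=O(\gamma)$. Hence $K_i$ contains a ball $\mathcal B$ of fixed radius whose points have norm $O(\gamma)$. Let $\tau=1+\sup_{\mathcal B}U-U_{\min}$. Then $\tau=O(\gamma^\beta)$ and $1/\varepsilon\le\tau$.

The smaller ball $x_i+(\mathcal B-x_i)/\tau$ lies in $K_i$, and convexity gives $U\le U(x_i)+1$ on it. Therefore $\alpha_i\ge c_1\tau^{-d}e^{-U(x_i)}$ for a constant $c_1>0$. It follows that

$$M_i\le\sup_{K_i}L/\alpha_i=O(\tau^{2d})=O(\gamma^{2\beta d}),\qquad \log(1/\alpha_i)=O(\gamma^\beta).$$

The bound on $R(f)$ follows from (5). The last claim follows from (4) and (11), since (11) uses only the log-concavity of $p$. □

## 4 EXAMPLES

The first two examples show that the exponents in (5) are sharp for every $k\ge1$. The other two show what fails without the assumptions. When there is one piece, we write $M=M_1$.

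### 4.1 Sharpness of the Exponents

*The exponent $2k+1$.* Let $X$ be standard exponential and $\mathcal E=[\gamma,\infty)$. Sample $\gamma$ plus an exponential variable of rate $2-\delta$, where $0<\delta<1$. Assumption 1 holds, and $M=1/(\delta(2-\delta))$. For $f=(x-\gamma)^k$, direct integration gives

$$R(f)=\binom{2k}{k}(2-\delta)^{2k}M^{2k+1}\ge M^{2k+1}.$$

Here $M\to\infty$ as $\delta\to0$.

*The logarithmic exponent $2k$.* This exponent is attained by the dominating-point Gaussian sampler itself. Fix $\gamma>0$, take $X\sim N(0,I_d)$, and let $d\to\infty$. Let $\Lambda_t$ be the law on $[0,\infty)$ with density proportional to $e^{-ty-y^2/2}$. Its mean $\mu(t)$ is strictly decreasing in $t$. Put $y_j=x_j-\gamma$, and define

$$Y=d\,\mu(3\gamma/2)-\sum_jy_j,\qquad \mathcal E=\{y_j\ge0\text{ for all }j,\ Y\ge0\},\qquad f=Y^k .$$

The set $\mathcal E$ is a simplex with dominating point $\gamma\mathbf 1$, and we sample from $N(\gamma\mathbf 1,I_d)$.

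The sampler hits $\mathcal E$ with probability at most $2^{-d}$, so $M\ge2^d$. Moreover, $L\le1$ on $\mathcal E$, and $\mathcal E$ contains the cube $[\gamma,\gamma+\mu(3\gamma/2)]^d$. Thus $M\le1/\alpha\le e^{O(d)}$, and $\log M$ is of order $d$.

Given $X\in\mathcal E$, the density of $Y$ is proportional to $e^{-\gamma t/2}g_d(t)$ on $t\ge0$. Here $g_d$ is the density of $Y$ when the $y_j$ are independent with law $\Lambda_{3\gamma/2}$, and under that law $Y$ is centered. By the local limit theorem for densities (Feller 1971, Section XV.5), $\sqrt d\,g_d$ is uniformly bounded and converges pointwise to a positive constant. Hence $\mathbb E_1[Y^k]\to k!(2/\gamma)^k$.

On the other hand, weighting $P_1$ by $L/(\alpha M)$ gives the law $\Lambda_{2\gamma}^{\otimes d}$ conditioned on $Y\ge0$. Under this law, $Y/d$ converges in probability to $\mu(3\gamma/2)-\mu(2\gamma)>0$. The weighted mean of $Y^{2k}$ is therefore at least of order $d^{2k}$. For large $d$, we conclude that

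$$R(f)\ge c_{k,\gamma}\,M(\log M)^{2k}$$

for some $c_{k,\gamma}>0$.

### 4.2 The Role of the Assumptions

*Some condition on $L$ is needed.* Let $X$ be standard exponential and $\mathcal E=[\gamma,\infty)$. Take $q\propto e^{-2y}(1+y^2)$ on $y=x-\gamma\ge0$. Then $p^2/q\propto1/(1+y^2)$. The value of $M$ is finite and independent of $\gamma$, but $R(x-\gamma)=\infty$. So bounded relative error for the probability does not transfer for arbitrary samplers.

*Corollary 4 fails for exponential tails.* Let $X$ have two independent standard exponential coordinates. Tilt their rates to $1/\gamma$ and $2-\delta$, where $\delta=e^{-2\gamma}$. Take

$$K_1=\{x_1\ge\gamma,\ 0\le x_2\le1\},\qquad K_2=\{x_1\ge2\gamma,\ x_2\ge1\}.$$

Then $p^2/q=\gamma e^{-(2-1/\gamma)x_1-\delta x_2}/(2-\delta)$, and $\alpha$ is of order $e^{-\gamma}$. Integration shows that $M_{\mathcal E}$ is of order $\gamma$, whereas the ratio (2) for $f=x_2$ is of order $\gamma e^{4\gamma}$. Without Assumption 2, efficiency for the whole event therefore cannot replace efficiency for each piece.

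## 5 CONCLUSION

For log-concave inputs and likelihood ratios that are log-concave on convex pieces, efficiency for the probabilities of the pieces controls efficiency for all piecewise polynomial gradient estimators of a given degree. The bounds are dimension-free and have sharp exponents. For polyhedral events in fixed dimension, we obtained the exact growth rate of the Gaussian mixture sampler, and a polynomially efficient sampler for log-concave inputs with polynomially bounded potential.

We have not treated light-tailed laws that are not log-concave, or events that move with the parameter. When the positive and negative parts of $f$ nearly cancel, our bounds compare with the best IS density. No IS density gives a small relative error in that case.
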